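# CUBIT: Bit-Optimal Cutting Planes for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods solve a $d$-dimensional convex problem to accuracy $\rho$ with $O(d\log(1/\rho))$ first-order queries. When the replies must be compressed, known methods keep this rate by spending order $\log d$ bits or more on every coordinate.

The number of bits that is actually required has been open. For randomized algorithms that may ask arbitrary yes/no questions about the replies, even the exponent of $d$ was unknown.

We show that the answer for convex feasibility is $\Theta(d^2\log(1/(\rho\sqrt d)))$, for $\rho$ ranging from a small multiple of $1/\sqrt d$ down to $2^{-2^d}$. Our algorithm, CUBIT, keeps the classical number of cuts and uses an amortized *constant* number of bits per coordinate. It also minimizes convex functions, and it only needs to observe signs of inner products with the subgradients. The matching lower bound allows arbitrary binary queries.

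## 1 Introduction

In the convex feasibility problem, a receiver looks for a point of an unknown convex set $K$ that lies in the unit ball of $\mathbb R^d$ and contains a ball of radius $\rho$. It proposes points to a sender. For each point outside $K$, the sender holds the normal of a separating hyperplane. Convex minimization fits the same pattern, with subgradients as the normals. We ask how many bits about these vectors the receiver needs in total.

With exact replies, the center-of-gravity method needs $O(d\log(1/\rho))$ cuts (Levin, 1965; Newman, 1965; Nemirovski & Yudin, 1983). Ideally, compression would preserve this count while using $O(1)$ bits per coordinate. For subgradient descent, unbiased quantizers achieve the analogous goal (Alistarh et al., 2017; Suresh et al., 2017), but the number of iterations is then of order $1/\rho^2$.

Cutting planes are more fragile, since one inaccurate cut can remove the solution. Tsitsiklis & Luo (1987) used $O(\log(d/\rho))$ bits per coordinate. Rounding in coordinates adapted to the current body lowers this to $O(\log d)$, which gives $O(d^2\log d\cdot\log(d/\rho))$ bits overall (Vempala et al., 2020; Ghadiri et al., 2024). The remaining $\log d$ has a geometric cause. A typical point of a convex body is $\sqrt d$ standard deviations from the centroid, but the solution may be $d$ standard deviations away, where rounding errors are much larger.

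Basu et al. (2025a) formalized the question through the *general binary oracle*, which answers any yes/no question about the first-order information at a point. They proved an upper bound of $O(d^2\log^2(d/\rho))$ and a lower bound of $\tilde\Omega(d^{8/7})$, and left the gap open. Their lower bound comes from memory–query tradeoffs, and the tradeoff of Menart et al. (2026) raises it to $\tilde\Omega(d^{4/3})$. Recently, Basu et al. (2025b) obtained bounds that are quadratic in $d$, up to logarithms, for two restricted kinds of questions: coordinate bits and signs of inner products.

We propose **CU**tting planes with few **BIT**s (CUBIT) and prove that it is optimal. Throughout, $d\ge2$ and
$$2^{-2^d}\le\rho\le 1/\sqrt d,\qquad \ell\triangleq\ln\frac{e}{\rho\sqrt d}\in[1,2^d].$$

**Theorem 1.1.**

1. *With probability at least $0.9$, CUBIT finds a point of $K$ using $O(d\ell)$ cuts and a total of $O(d^2\ell)$ questions of the form "is $\langle g,u\rangle\ge0$?", where $g$ is the current normal.*
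2. *If $d$ exceeds an absolute constant and $\rho\le2^{-20}/\sqrt d$, every randomized algorithm that succeeds with probability at least $1/2$ needs $\Omega(d^2\ell)$ binary queries of any kind.*

CUBIT rounds each normal finely enough to protect even the most distant points. A single rounded normal may therefore take order $d\log d$ bits to write down. The saving comes from coding the normals jointly: we show that a sequence of cuts can be expensive only if it shrinks the body, or the largest simplex inside it, by a correspondingly large factor.

Appendix A discusses other related work and the origins of the tools we use.

## 2 CUBIT

This section treats a sender that can compute its own messages. In §3 we replace the messages by sign queries.

### 2.1 Preliminaries

A target $x^*$ with $\|x^*\|\le1$ is fixed in advance. Given a point $c$, the sender either *accepts* it or holds a *$\rho$-cut*, which is a vector $g\ne0$ with
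$$\langle g,c-x^*\rangle\ge\rho\|g\|.$$
The cut may depend on the entire history. If $K$ contains the ball of radius $\rho$ around $x^*$, every separation oracle for $K$ has this form. Announcing acceptance takes one bit per point. Computation is not charged.

For a convex body $P$, define
$$\Delta(P)\triangleq\max\{|\det(z_1,\dots,z_d)|:z_j\in P-P\}.$$
*John coordinates* for $P$ are linear coordinates in which the minimum-volume ellipsoid containing $P-P$ is the unit ball. Normals transform dually, so inner products between normals and points are unchanged.

We use two convex increasing functions,
$$\varphi(y)=y+|y|/4,\qquad\psi(y)=y+|y|/2.$$
Set $\theta=10^{-3}$, $n=\lceil1000d/\eta\rceil$ and $M=\lceil\ell\rceil$, where $\eta\in(0,1/10]$ is an absolute constant fixed in Appendix B.

### 2.2 CUBIT's Overview

CUBIT works in phases of $n$ rounds. Each phase starts with a convex body $P$ known to both sides and uses John coordinates for $P$. The first body $P_0$ is the ball of radius $2$. At the start of every phase, $U_0\equiv0$.

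#### 2.2.1 Receiver

**Querying.** In round $t$, let $\mu_t$ be the distribution on $P$ with density proportional to $e^{-\eta U_{t-1}}$. The receiver queries its mean $c_t$.

**Updating.** Unless $c_t$ is accepted, the receiver obtains a vector $k_t\in\mathbb Z^d$ and sets
$$y_t(x)=\theta\langle k_t,x-c_t\rangle,\qquad U_t(x)=U_{t-1}(x)+\varphi(y_t(x)).$$
Each $U_t$ is convex, so each $\mu_t$ is log-concave.

**Shrinking.** Let $\tau\le n$ be the number of cuts in the phase. The next body is
$$P'=\Big\{x\in P:\ \sum_{t\le\tau}\psi(y_t(x))\le n/100\Big\}.$$
If $P'$ has volume zero, CUBIT fails. For the analysis, we define $P'$ also when acceptance interrupts the phase.

#### 2.2.2 Sender

**Normalization.** The sender multiplies its cut by a positive number to obtain $g_t$, such that $\langle g_t,X\rangle$ has standard deviation in $[1,3]$ for $X\sim\mu_t$.

**Rounding.** With a fresh shared vector $\omega_t$, uniform on $[0,1)^d$, it sets $k_t=\lfloor g_t/\theta+\omega_t\rfloor$. Thus $\mathbb E[\theta k_t]=g_t$.

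**Encoding.** For a basis $Z=(z_1,\dots,z_d)$, define a distribution on $\mathbb Z^d$ by
$$q_Z(k)=\int_{k+[-1/2,1/2]^d}2^{-d}|\det Z|\exp\Big(-\sum_j|\langle a,z_j\rangle|\Big)\,da.$$
Let $z_1,\dots,z_d$ be independent and uniform on $P-P$, and put
$$q(k_1,\dots,k_t)=\mathbb E_Z\prod_{i\le t}q_Z(k_i),\qquad q_t(k)=\frac{q(k_1,\dots,k_{t-1},k)}{q(k_1,\dots,k_{t-1})}.$$
Both sides know $q_t$. The sender transmits $k_t$ with a prefix code of length $\lceil\log_2(1/q_t(k_t))\rceil$.

### 2.3 CUBIT's Progress

Write $W_t=\int_Pe^{-\eta U_t}$. The next lemma says that this weight decays while a neighborhood of the target mostly survives. It is proved in Appendix B.

**Lemma 2.1.** *With probability at least $0.97$, each of the first $M$ phases that is started satisfies:*

- *(a) $W_\tau\le e^{20d-\eta\tau/25}\operatorname{vol}(P)$;*
- *(b) $\operatorname{vol}(P')\ge e^{-9d\ell}\operatorname{vol}(P_0)$.*

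**Corollary 2.2.** *On this event, a point is accepted within $Mn=O(d\ell)$ rounds.*

Indeed, $\varphi\le\psi$ gives $U_\tau\le n/100$ on $P'$. Hence a complete phase has $\operatorname{vol}(P')\le e^{\eta n/100}W_n\le e^{-10d}\operatorname{vol}(P)$, and $M$ complete phases would contradict (b).

### 2.4 CUBIT's Bit Cost

We measure a phase by two nonnegative quantities that do not depend on the coordinates:
$$v=\ln\frac{\operatorname{vol}(P)}{\operatorname{vol}(P')},\qquad w=\ln\frac{\Delta(P)}{\Delta(P')}.$$

The loss $\varphi$ rewards a point for lying far on the correct side of a cut. This gives a two-sided bound at every surviving point.

**Lemma 2.3.** *If (a) holds and $\operatorname{vol}(P')>0$, then $\sum_{t\le\tau}|y_t(x)|=O(d+v)$ for all $x\in P'$.*

The cuts therefore have small coordinates, on average, in any basis drawn from $P'-P'$. The body $P'$ is unknown while the cuts are being sent. However, the mixture $q$ gives such bases enough weight to code nearly as well as if it were known.

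**Lemma 2.4.** *Under the same assumptions, $\sum_{t\le\tau}\ln(1/q_t(k_t))=O(d(d+v+w))$.*

Both $v$ and $w$ telescope over the phases, which yields the following theorem. Appendix C proves it and the two lemmas.

**Theorem 2.5.** *On the event of Lemma 2.1, the sum of $\ln(1/q_t(k_t))$ over all rounds is $O(d^2\ell)$. In particular, the sender transmits $O(d^2\ell)$ bits.*

Two examples illustrate the role of $\Delta$.

**Example 1.** If $P$ is a ball, a normalized cut has length $\Theta(\sqrt d)$ in John coordinates. Its rounding takes $O(d)$ bits.

**Example 2.** If $P$ is a regular simplex, a normalized cut has length $\Theta(d)$, and a generic one takes $\Theta(d\log d)$ bits. But the ratio $\Delta/\operatorname{vol}$ is $d^{\Theta(d)}$ times larger for a simplex than for a ball. This unspent potential pays for the expensive cuts.

## 3 Handling Sign Queries and Objectives

A *sign query* to a cut $g$ returns $\mathbb 1[\langle g,u\rangle\ge0]$ for a vector $u$ chosen by the receiver. We show that these queries let the receiver perform the sender's steps itself. The proofs for this section are in Appendix D.

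### 3.1 Sign Queries

Signs do not reveal the length of $g$. We fix a scale using the inner product of a randomly rotated vector with its own sign vector, as in DRIVE and EDEN (Vargaftik et al., 2021; 2022).

**Lemma 3.1.** *Given $\Sigma\succ0$, an expected $O(d)$ sign queries find a vector $u_0$ with $\langle g,u_0\rangle>0$ such that $\tilde g=g/\langle g,u_0\rangle$ satisfies $1\le\|\Sigma^{1/2}\tilde g\|\le3$.*

The receiver can now ask *threshold queries*, because $\langle\tilde g,u\rangle\ge b$ holds exactly when $\langle g,u-bu_0\rangle\ge0$. Such queries simulate any code for a rounded vector.

**Lemma 3.2.** *Let $q$ be a known distribution on $\mathbb Z^d$, let $a\in\mathbb R^d$ be unknown, and let $k=\lfloor a\rfloor$. One can determine $k$ without error using an expected $O(d+\ln(1/q(k)))$ threshold queries to $a$.*

Together with Theorem 2.5, these lemmas give part 1 of Theorem 1.1.

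### 3.2 Convex Objectives

**Corollary 3.3.** *Let $C$ be a closed convex subset of the unit ball that contains a ball of radius $r$ and has a separation oracle. Let $f:C\to[-1,1]$ be convex and $1$-Lipschitz, with subgradients of norm at most $1$. Suppose $\varepsilon\le1$ and $\rho=\varepsilon r/8$ is in our range. With probability at least $0.8$, one finds an $\varepsilon$-minimizer in $C$ using $O(d\ell)$ query points and $O(d^2\ell)$ binary queries. Each query is a membership bit, a sign query, or a comparison of a function value with a threshold.*

## 4 Optimality

A *binary query* to a separation oracle $g(\cdot)$ specifies a point $x$ and a measurable set $A$. It returns $\mathbb 1[g(x)\in A]$, where $g(x)=0$ for $x\in K$. Points may be revisited, so an algorithm can refine old cuts at any time. The following is the precise form of part 2 of Theorem 1.1.

**Theorem 4.1.** *Let $d$ exceed an absolute constant and let $\rho\le2^{-20}/\sqrt d$. Suppose a randomized algorithm makes at most $T$ binary queries. Suppose also that it outputs a point of $K$ with probability at least $1/2$, for every ball $K$ of radius $\rho$ inside the unit ball and every deterministic separation oracle for $K$. Then $T=\Omega(d^2\ell)$.*

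Our oracle keeps a separate pool of $O(d)$ random cuts for each distance $2^{-l}$ from the target. Roughly, a bit from pool $l$ supplies $O(4^l)$ Fisher information about $x^*$, whereas coming within distance $2^{-l}$ requires $\Omega(d^24^l)$. Each halving of the distance thus costs $\Omega(d^2)$ bits on average. Appendix E gives the proof.

## 5 Conclusions

We determined the randomized bit complexity of convex feasibility up to a constant factor. A constant number of bits per coordinate suffices on average, and arbitrary binary queries are no more powerful than signs of inner products.

Three limitations remain. We do not claim a polynomial-time implementation. The condition $\rho\ge2^{-2^d}$ is needed for our union bounds over phases and pools. Finally, the lower bound uses the separation oracle. It shows that Corollary 3.3 is tight when $r$ is in the range of Theorem 4.1 and $\log(1/\varepsilon)=O(\log(1/(r\sqrt d)))$, but it does not give a matching bound for minimization over a known domain.

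## References

- Acharya, J., Canonne, C., Mayekar, P., and Tyagi, H. Information-constrained optimization: can adaptive processing of gradients help? *NeurIPS*, 2021.
- Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD. *NeurIPS*, 2017.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
- Barnes, L., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- Basu, A., Jiang, H., Kerger, P., and Molinaro, M. Information complexity of mixed-integer convex optimization. *Math. Programming*, 2025a.
- Basu, A., Kerger, P., and Molinaro, M. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025b.
- Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
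- John, F. Extremum problems with inequalities as subsidiary conditions. 1948.
- Kerger, P. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
- Levin, A. On an algorithm for the minimization of convex functions. *Soviet Math. Doklady*, 1965.
- Littlestone, N. and Warmuth, M. The weighted majority algorithm. *Information and Computation*, 1994.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Menart, M., Nikolov, A., and Shamir, O. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827, 2026.
- Merhav, N. and Feder, M. Universal prediction. *IEEE Trans. Inf. Theory*, 1998.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. 1983.
- Newman, D. Location of the maximum on unimodal surfaces. *JACM*, 1965.
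- Nowak, R. The geometry of generalized binary search. *IEEE Trans. Inf. Theory*, 2011.
- Paes Leme, R., Podimata, C., and Schneider, J. Corruption-robust contextual search through density updates. *COLT*, 2022.
- Protasov, V. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 1996.
- Rogers, C. and Shephard, G. The difference body of a convex body. *Arch. Math.*, 1957.
- Suresh, A. T., Yu, F., Kumar, S., and McMahan, H. B. Distributed mean estimation with limited communication. *ICML*, 2017.
- Tsitsiklis, J. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 1987.
- Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- Vargaftik, S., Ben Basat, R., Portnoy, A., Mendelson, G., Ben-Itzhak, Y., and Mitzenmacher, M. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.
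- Vargaftik, S., Ben Basat, R., Portnoy, A., Mendelson, G., Ben-Itzhak, Y., and Mitzenmacher, M. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. *ICML*, 2022.
- Vempala, S., Wang, R., and Woodruff, D. The communication complexity of optimization. *SODA*, 2020.

## Appendix A: Related Models and Techniques

Lower bounds for compressed *stochastic* gradients (e.g., Acharya et al., 2021) rely on noise in the oracle and do not apply when every cut is valid. When only function values are available, Protasov (1996) uses $O(d^2\log d\cdot\log(1/\varepsilon))$ evaluations, and Kerger (2026) proves a near-quadratic lower bound.

Several of our tools have earlier sources:

- Log-concave density updates replace hard cuts in contextual search (Paes Leme et al., 2022).
- Randomized rounding followed by entropy coding is used by Alistarh et al. (2017) and Suresh et al. (2017). Mixture codes are standard in universal prediction (Merhav & Feder, 1998).
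- Bases of maximum determinant are the barycentric spanners of Awerbuch & Kleinberg (2008).
- Lemma 3.2 is a weighted-majority argument (Littlestone & Warmuth, 1994), related to generalized binary search (Nowak, 2011).
- The subgaussian bound on the Fisher information of a transcript is due to Barnes et al. (2020). We use Hardy's inequality where they use the van Trees inequality.

## Appendix B: CUBIT's Progress

We first record two estimates and then prove Lemma 2.1.

**The choice of $\eta$.** A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(|Y|>a)\le e^{1-a}$ (Lovász & Vempala, 2007).

Now let $Y$ be centered and log-concave, with standard deviation in $[1,3]$. The density bound gives $\mathbb E|Y|\ge1/4$, so $\mathbb E\varphi(Y)\ge1/16$. We have $|\varphi(Y)|\le5|Y|/4$ and $e^{-a}\le1-a+a^2e^{|a|}$. With the tail bound, these give $\mathbb Ee^{-\eta\varphi(Y)}\le1-\eta/16+O(\eta^2)$ for $\eta\le1/10$. We fix $\eta$ small enough that, for all such $Y$,
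$$\mathbb Ee^{-\eta\varphi(Y)}\le e^{-\eta/20}.\tag{1}$$

**The rounding error.** For $x\in P$, put $e_t(x)=\langle\theta k_t-g_t,x-c_t\rangle$. Condition on everything that precedes the draw of $\omega_t$. The coordinates of $\theta k_t-g_t$ are then independent and centered, and each lies in an interval of length $\theta$. Also, $\|x-c_t\|\le1$ in John coordinates. Hoeffding's lemma gives $\mathbb Ee^{|e_t(x)|/\theta}\le2e^{1/8}\le e$. By Jensen's inequality,
$$\mathbb Ee^{a|e_t(x)|}\le e^{a\theta}\qquad(0\le a\le1/\theta).\tag{2}$$

**Proof of (a).** For $X\sim\mu_t$, the variable $Y=\langle g_t,X-c_t\rangle$ satisfies (1), and $y_t(X)=Y+e_t(X)$. Since $\varphi$ is $5/4$-Lipschitz, (2) gives
$$\mathbb E_{\omega_t}[W_t/W_{t-1}]\le e^{-\eta/20}e^{5\eta\theta/4}\le e^{-\eta/25}.$$
So $e^{\eta t/25}W_t$, stopped at $\tau$, is a supermartingale that starts at $\operatorname{vol}(P)$. By Markov's inequality, (a) fails in a given phase with probability at most $e^{-20d}$.

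**Proof of (b).** Norms and volumes here refer to the original coordinates. Let $s=\rho/(300M)$. Draw $\xi$ uniformly from $[-s,s]^d$, independently of the run, and set $x=x^*+\xi\in P_0$.

The function $\psi$ is increasing and $3/2$-Lipschitz, and $\psi(-a)=-a/2$ for $a\ge0$. Since $g_t$ is a $\rho$-cut,
$$\psi(y_t(x))\le-\tfrac12\rho\|g_t\|+\tfrac32|\langle g_t,\xi\rangle|+\tfrac32|e_t(x)|.$$
As $3\theta n\le n/100$, the event $x\in P\setminus P'$ requires $x\in P$ and one of
$$\sum_t|\langle g_t,\xi\rangle|>\frac\rho3\sum_t\|g_t\|\qquad\text{or}\qquad\sum_t|e_t(x)|>2\theta n.$$
The first has probability at most $3s/\rho$, because $\mathbb E_\xi|\langle g_t,\xi\rangle|\le s\|g_t\|$. The second has probability at most $e^{-n}$, by (2) with $a=1/\theta$ and Markov's inequality.

Thus $x$ is removed during the first $M$ phases with probability at most $0.01+Me^{-n}$. Except with twice this probability, at least half of the cube $x^*+[-s,s]^d$ survives. In that case every $P'$ has volume at least $s^d$. Since $\operatorname{vol}(P_0)\le(9/\sqrt d)^d$,
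$$\ln\frac{\operatorname{vol}(P_0)}{\operatorname{vol}(P')}\le d\ln\frac{2700M}{\rho\sqrt d}\le d(7+2\ell)\le9d\ell.$$

Finally, $M\le2^d$, so the total failure probability is at most $Me^{-20d}+0.02+2Me^{-n}\le0.03$. ∎

## Appendix C: CUBIT's Bit Cost

### C.1 Proof of Theorem 2.5

In John coordinates, there are unit vectors $u_i\in P-P$ and weights $\alpha_i>0$ with $\sum_i\alpha_iu_iu_i^T=I$ (John, 1948). Taking traces gives $\sum_i\alpha_i=d$. By the Cauchy–Binet formula,
$$1=\sum_{|S|=d}\Big(\prod_{i\in S}\alpha_i\Big)\det(u_S)^2\le\frac{d^d}{d!}\Delta(P)^2.$$
Therefore
$$\Delta(P)\ge e^{-d/2}\quad\text{in John coordinates.}\tag{3}$$

Let $B$ be the unit ball. In John coordinates $\operatorname{vol}(P)\le\operatorname{vol}(B)$, and the ratio $\Delta/\operatorname{vol}$ is invariant under linear maps. Hence every body satisfies $\Delta(P)/\operatorname{vol}(P)\ge e^{-d/2}/\operatorname{vol}(B)$. For $P_0$, this ratio equals $2^d/\operatorname{vol}(B)$.

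On the event of Lemma 2.1 there are at most $M$ phases. Telescoping over them gives
$$\sum v\le9d\ell,\qquad\sum w\le\sum v+2d.$$
Summing Lemma 2.4 over the phases yields $O(d^2\ell)$. Rounding up the code lengths and announcing acceptance add $O(1)$ bits per round. ∎

### C.2 Proofs of the lemmas

**Proof of Lemma 2.3.** Let $x_0$ minimize $U=U_\tau$ on $P$. The set $(x_0+P')/2\subseteq P$ has volume $2^{-d}\operatorname{vol}(P')$. By convexity, $U\le(U(x_0)+n/100)/2$ on this set. With (a), we get
$$2^{-d}\operatorname{vol}(P')\,e^{-\eta(U(x_0)+n/100)/2}\le W_\tau\le e^{20d}\operatorname{vol}(P).$$
Thus $-U(x_0)\le n/100+2(v+21d)/\eta$. For $x\in P'$,
$$\frac14\sum_t|y_t(x)|=\sum_t\psi(y_t(x))-U(x)\le\frac n{100}-U(x_0)=O(d+v).\qquad∎$$

**Proof of Lemma 2.4.** We work in John coordinates for $P$. Write $D=P-P$ and $D'=P'-P'$. The sum to be bounded equals $\ln(1/q(k_1,\dots,k_\tau))$. Call a basis $Z$ *good* if all $z_j\in D'$ and $|\det Z|\ge2^{-d}\Delta(P')$.

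*Good bases have enough weight.* Let $z_1^*,\dots,z_d^*\in D'$ attain $\Delta(P')$. The Rogers–Shephard inequality (1957) gives $\operatorname{vol}(D)\le4^d\operatorname{vol}(P)$, and clearly $\operatorname{vol}(D')\ge\operatorname{vol}(P')$. So each $z_j$ falls in $(z_j^*+D')/2\subseteq D'$ with probability at least $8^{-d}e^{-v}$.

Condition on all $d$ of these events. Then $z_j=(z_j^*+u_j)/2$, where the $u_j$ are independent and symmetric. Replace the columns $z_j^*$ by $z_j^*+u_j$ one at a time. Each replacement adds a linear function of $u_j$ to the determinant, so with conditional probability at least $1/2$ its absolute value does not decrease. Consequently,
$$\Pr(Z\text{ is good})\ge\big(\tfrac12\,8^{-d}e^{-v}\big)^d=e^{-O(d(d+v))}.\tag{4}$$

*Good bases give short codes.* For $u$ uniform on $[-1/2,1/2]^d$, we have $\mathbb E|\langle u,z_j\rangle|\le1/\sqrt{12}$, since $\|z_j\|\le1$. Jensen's inequality in the definition of $q_Z$ gives
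$$\ln\frac1{q_Z(k)}\le d-\ln|\det Z|+\sum_j|\langle k,z_j\rangle|.$$
If $Z$ is good, (3) gives $-\ln|\det Z|\le w+2d$. Moreover, each $z_j$ equals $x-x'$ for some $x,x'\in P'$. By Lemma 2.3,
$$\sum_t|\langle k_t,z_j\rangle|=\frac1\theta\sum_t|y_t(x)-y_t(x')|=O(d+v).$$
Since $\tau\le n=O(d)$, every good basis has $\prod_tq_Z(k_t)\ge e^{-O(d(d+v+w))}$. Multiplying by (4) proves the lemma. ∎

## Appendix D: Sign Queries and Objectives

**Proof of Lemma 3.1.** Let $h=\Sigma^{1/2}g$. A sign query to $h$ is a sign query to $g$. Draw a uniformly random rotation $R$, and use $d$ queries to form the unit vector $u=R^T\operatorname{sign}(Rh)/\sqrt d$. Then
$$0<\langle h,u\rangle=\|Rh\|_1/\sqrt d\le\|h\|,\qquad\mathbb E\langle h,u\rangle\ge\sqrt{2/\pi}\,\|h\|.$$
The last inequality holds because a coordinate of a uniform unit vector has mean absolute value at least $\sqrt{2/(\pi d)}$. As $\sqrt{2/\pi}>3/4$, the vector $\tilde h=h/\langle h,u\rangle$ has norm at most $2$ with probability at least $1/2$. Its norm is always at least $1$.

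Threshold queries to $\tilde h$ are now available. For each $i$, count upward to find the least positive integer $m_i$ with $|\tilde h_i|\le m_i/\sqrt d$. Abort once the squares of the counters sum to more than $9d$. This takes $O(d)$ queries.

If $\|\tilde h\|\le2$, the test completes, since $m_i\le\sqrt d\,|\tilde h_i|+1$. Whenever it completes, $\|\tilde h\|\le3$. We repeat with fresh rotations until it does, and return $u_0=\Sigma^{1/2}u$. ∎

**Proof of Lemma 3.2.** Put $H=1000$. An *attempt* with budget $T$ starts with the weights $q$ on $\mathbb Z^d$ and performs $T$ steps. Step $i$ is as follows.

1. Draw $u\sim\mathcal N(0,I/d)$. Let $m_i(u)$ be the smallest median of $\langle\cdot,u\rangle$ under the current weights.
2. Draw $b$ uniformly from $[m_i(u)-H,\,m_i(u)+H]$, and ask whether $\langle a,u\rangle\ge b$.
3. Halve the weight of every lattice point that would give the other answer.

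The receiver knows the functions
$$\delta_i(z)=\mathbb E_u\min\{1,|\langle z,u\rangle-m_i(u)|/H\},\qquad\bar\delta=\frac1T\sum_i\delta_i.$$

With conditional probability $\delta_i(a)/2$, the threshold lies strictly between $m_i(u)$ and $\langle a,u\rangle$. The total weight is then multiplied by at most $3/4$. The weight of $k$ is halved with conditional probability at most $\mathbb E|\langle a-k,u\rangle|/(2H)\le1/(2H)$.

The weight of $k$ never exceeds the total weight. Taking logarithms and expectations gives
$$\mathbb E\bar\delta(a)\le\frac{7\ln(1/q(k))}T+\frac{2.5}H.$$
If $T\ge3000\ln(1/q(k))$, the right side is at most $1/200$. Then $\bar\delta(a)\le1/50$ with probability at least $3/4$.

The attempt picks any $z$ with $\bar\delta(z)\le1/50$, and aborts if there is none. When $\bar\delta(a)\le1/50$, the triangle inequality gives $\mathbb E_u\min\{1,|\langle z-a,u\rangle|/H\}\le1/25$. This forces $\|z-a\|<H\sqrt d$, since a standard normal variable exceeds $1$ in absolute value with probability above $0.3$.

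Finally, the attempt finds each $k_j$ by stepping through the integers from $\lfloor z_j\rfloor$, which takes at most $|a_j-z_j|+3$ queries. It aborts if it would need more than $(H+3)d$ such queries. This does not happen when $\|z-a\|<H\sqrt d$, and a completed attempt always returns $k$.

We run attempts with $T=d,2d,4d,\dots$. Once $T\ge3000\ln(1/q(k))$, each fails with probability at most $1/4$ while the budget only doubles. The expected cost is therefore $O(d+\ln(1/q(k)))$. ∎

**Proof of Theorem 1.1, part 1.** In round $t$, the receiver applies Lemma 3.1 with the covariance of $\mu_t$, which defines $g_t$. It then draws $\omega_t$ and applies Lemma 3.2 to $a=g_t/\theta+\omega_t$ and $q_t$. This is an execution of CUBIT.

Let $\Lambda=O(d^2\ell)$ be the bound of Theorem 2.5, and consider the first $Mn$ rounds. Normalization costs $O(dMn)$ queries in expectation.

Count a round's search queries only if the cumulative sum of $\ln(1/q_t(k_t))$, including that round, is at most $\Lambda$. This condition is determined before the search begins. So the counted search queries have expectation $O(dMn+\Lambda)$.

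By Markov's inequality, the two totals together are $O(d^2\ell)$ with probability at least $0.95$. On the event of Lemma 2.1, every round is counted and a point is accepted. We stop the algorithm if it exceeds this budget. ∎

**Proof of Corollary 3.3.** Let $x_{\rm opt}$ be a minimizer with value $f^*$, and let $x_0$ be the center of the inscribed ball. Take $x^*=(1-\varepsilon/8)x_{\rm opt}+(\varepsilon/8)x_0$. Then $f(x^*)\le f^*+\varepsilon/4$, and $C$ contains the ball of radius $\rho$ around $x^*$.

Outside $C$, a separating normal is a $\rho$-cut. At a point $c\in C$ with $f(c)>f^*+\varepsilon/2$, a subgradient satisfies $\langle g,c-x^*\rangle>\varepsilon/4\ge\rho\|g\|$. We run CUBIT until its budget ends and, in the analysis, regard every other point as accepted. With probability at least $0.9$, it visits an $\varepsilon/2$-minimizer in $C$.

It remains to select a visited feasible point that minimizes $\lceil2f/\varepsilon\rceil$. Scan these points in random order, and use one query to compare each with the best rounded value so far. When a point improves on it, find the new value by binary search.

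The expected number of improvements is at most $1+\ln(Mn)=O(d)$. Each costs $O(\log(2/\varepsilon))=O(d\ell)$ queries. Markov's inequality completes the proof. ∎

## Appendix E: Optimality

We prove Theorem 4.1. Let $L=\lfloor\log_2(1/(32\rho\sqrt d))\rfloor$. Then $15\le L\le2^d$ and $L=\Theta(\ell)$.

### E.1 The random instance

**Target.** The coordinates of $x^*$ are independent, with density $2\sqrt d\cos^2(\pi\sqrt d\,x)$ on $|x|\le1/(2\sqrt d)$. The joint density $p$ satisfies $\int\|\nabla p\|^2/p=4\pi^2d^2$. Let $K$ be the ball of radius $\rho$ around $x^*$.

**Pools.** For $0\le l<L$, pool $l$ consists of $N=\kappa d$ pairs $(a,b)$, where $\kappa$ is a large constant. Each pair is generated independently by
$$a\sim\operatorname{Unif}\{\pm1\}^d,\qquad b=\langle a,x^*\rangle+r_l\zeta,\qquad r_l=2^{-l-4}.$$
Here $\zeta$ is independent of $a$ and has density $h(\zeta)=2\sin^2(\pi\zeta)$ on $[1,2]$. A point $z$ *violates* the pair if $\langle a,z\rangle>b$.

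**Levels.** Fix a rounding $x\mapsto\bar x$ onto a countable grid, with $\|x-\bar x\|\le\rho$. For a grid point $z$, let $s(z)$ be $\log_2(1/\|z-x^*\|)$ clipped to $[0,L]$. Independently for each $z$, draw a uniform permutation of $\{1,\dots,N\}$ and a level
$$J(z)=\begin{cases}\lfloor s\rfloor+1&\text{with probability }\sin^2\big(\tfrac\pi2(s-\lfloor s\rfloor)\big),\\ \lfloor s\rfloor&\text{otherwise.}\end{cases}$$
Since $|J-s|<1$,
$$J(z)=l<L\ \Rightarrow\ \|z-x^*\|>2^{-l-1},\qquad J(z)\ge j\ge1\ \Rightarrow\ \|z-x^*\|<2^{1-j}.\tag{5}$$

**Oracle.** If $x\in K$, then $J(\bar x)=L$ and $g(x)=0$. Suppose $J(\bar x)=l<L$ and $\bar x$ violates some pair in pool $l$. Then $g(x)$ is the vector $a$ of the first violated pair, in the order given by the permutation of $\bar x$. In all other cases, $g(x)=x-x^*$.

This is a separation oracle for $K$. Indeed, a returned vector $a$ satisfies $\langle a,x-x^*\rangle>r_l-\rho\sqrt d\ge\rho\|a\|$.

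**Good pools.** Call a pool *good* if, for every unit vector $u$, at least $N/8$ of its vectors satisfy $\langle a,u\rangle\ge1/4$. Since $\mathbb E\langle a,u\rangle^4\le3$, the Paley–Zygmund inequality and symmetry give $\Pr(\langle a,u\rangle\ge1/4)>1/7$.

By the Vapnik–Chervonenkis inequality (1971), the empirical frequencies of all halfspaces are within $\alpha$ of their probabilities, except with probability at most $4(2eN/(d+1))^{d+1}e^{-\alpha^2N/8}$. Take $\alpha=1/56$ and $\kappa$ large. Then all pools are good except with probability at most $Le^{-2d}$. By (5), a point of level $l<L$ violates at least $N/8$ pairs of pool $l$ if that pool is good.

### E.2 A more informative transcript

Fix the algorithm's randomness so that it succeeds with probability at least $1/2$ on the random instance. Treat its output as one more queried point.

We simulate the oracle as follows. When a new grid point $z$ appears, reveal $J(z)$, and stop if it equals $L$. Otherwise, the pairs of pool $J(z)$ announce in permuted order, with one bit each, whether $z$ violates them. The scan ends at the first violated pair, which answers all binary queries at points that round to $z$. If no pair is violated, stop.

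Let $B_l$ be the expected number of bits announced by pool $l$. A new point has a fresh permutation, so a scan of a good pool has expected length at most $8$. For large $d$,
$$\sum_lB_l\le(T+1)(9+NLe^{-2d})\le10(T+1).\tag{6}$$

For $1\le j\le L$, let $\Pi_j$ be this transcript stopped at the first point of level at least $j$. Only $\min(J,j)$ is recorded for that point. If the algorithm succeeds and all pools are good, $\Pi_j$ ends at such a point. This has probability at least $1/3$.

### E.3 Fisher information

Condition on the permutations, over which we average at the end. Then $\Pi_j$ takes finitely many values. Given $x^*$, the pairs and the truncated levels are independent random variables. Each value $\sigma$ of $\Pi_j$ is a product event in these variables, and the sets defining it do not depend on $x^*$. Its probability $F_\sigma(x^*)$ is a product of continuously differentiable functions.

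Let $S_i$ be the score of the $i$-th variable with respect to $x^*$. The score of the transcript is $\sum_i\mathbb E[S_i\mid\Pi_j,x^*]$. The variables remain independent given $(\Pi_j,x^*)$, so each cross term has expectation $\mathbb E\langle S_i,S_{i'}\rangle=0$. Hence
$$I_j\triangleq\mathbb E\|\nabla\ln F_{\Pi_j}(x^*)\|^2=\sum_i\mathbb E\big\|\mathbb E[S_i\mid\Pi_j,x^*]\big\|^2.$$

**Contribution of the levels.** A level that is not revealed contributes zero. Given $x^*$, whether $z$ is reached is independent of $J(z)$. The score of $\min(J(z),j)$ vanishes unless $0<s(z)<j$. In that case, its expected squared norm is at most
$$\pi^2\|\nabla s\|^2\le21\cdot4^{s}\le84\cdot4^{\min(J,j)}.$$
Each reached point of level $l<j$ causes pool $l$ to announce at least one bit. The levels thus contribute at most $84(4^j+\sum_{l<j}4^lB_l)$.

**Contribution of the pools.** Pools $l\ge j$ contribute zero. A pair in pool $l<j$ has score $-a\lambda/r_l$, where $\lambda=h'(\zeta)/h(\zeta)$ and $\mathbb E\lambda^2=4\pi^2$. Choose a constant $A$ such that $\delta=\mathbb E[\lambda^2\mathbb 1_{|\lambda|>A}]$ satisfies $512\kappa\delta\le1/100$.

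The vector $V=a\lambda\mathbb 1_{|\lambda|\le A}$ satisfies $\mathbb Ee^{\langle u,V\rangle}\le e^{A^2\|u\|^2/2}$. For any event $E$, Jensen's inequality gives $\Pr(E)\,e^{\langle u,\mathbb E[V\mid E]\rangle}\le\mathbb Ee^{\langle u,V\rangle}$. Optimizing over $u$ yields
$$\|\mathbb E[V\mid E]\|^2\le2A^2\ln(1/\Pr(E)).$$

Apply this, given $x^*$, to the event that a pair is consistent with the bits it announced. Summed over pool $l$, the terms $\ln(1/\Pr(E))$ equal the sum of $\ln(1/\Pr(\text{bit}\mid\text{past},x^*))$ over that pool's bits. The expectation of this sum is at most $B_l\ln2$.

The remainder $a\lambda-V$ has expected squared norm $d\delta$. Pool $l$ therefore contributes at most
$$r_l^{-2}\big(4A^2B_l+2Nd\delta\big)\le4^l\big(1024A^2B_l+d^2/100\big).$$
Altogether, for an absolute constant $C$,
$$I_j\le84\cdot4^j+\sum_{l<j}4^l\big(CB_l+d^2/100\big).\tag{7}$$

### E.4 Conclusion of the proof

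Let $G\ge0$ be continuously differentiable with compact support, and let $z\in\mathbb R^d$. Integration by parts and the Cauchy–Schwarz inequality give
$$(d-2)\int\frac G{\|x-z\|^2}=-\int\frac{\langle\nabla G,x-z\rangle}{\|x-z\|^2}\le\Big(\int\frac{\|\nabla G\|^2}G\Big)^{1/2}\Big(\int\frac G{\|x-z\|^2}\Big)^{1/2}.$$
This is Hardy's inequality, $\int\|\nabla G\|^2/G\ge(d-2)^2\int G/\|x-z\|^2$.

Take $G_\sigma=pF_\sigma$. If $\sigma$ ends at a point $z$ of level at least $j$, then by (5), $G_\sigma$ is supported within distance $2^{1-j}$ of $z$. Also, $\sum_\sigma\nabla F_\sigma=0$. Summing over transcripts and averaging over the permutations, we obtain
$$\frac{(d-2)^24^{j-1}}3\le\mathbb E\sum_\sigma\int\frac{\|\nabla G_\sigma\|^2}{G_\sigma}=4\pi^2d^2+I_j.$$

Insert (7) and divide by $4^j$. For $j\ge7$ and large $d$, this gives
$$\frac{d^2}{20}\le C\sum_{l<j}4^{l-j}B_l.$$
Summing over $j=7,\dots,L$ and applying (6),
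$$(L-6)\frac{d^2}{20}\le\frac C3\sum_lB_l\le\frac{10C}3(T+1).$$
Hence $T=\Omega(d^2\ell)$. ∎
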